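\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\tilde{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\convp}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{A short proof of the limit theorems for the adaptive-lag particle smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorems of Alenl\"ov and Olsson on the adaptive-lag particle smoother: the geometric decay of its limiting stopping criterion, the convergence of its estimates, and the time-uniform bound on its memory. The proof rests on one induction, which follows the moments of order zero, one and two of the backward statistics together. It uses no exponential inequality and no earlier result on particle methods, and it gives the decay bound with smaller constants under weaker assumptions. We also close a gap in the original proof of the memory bound, and show that the convergence theorem holds apart from finitely many tolerances, at which it can fail.
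\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tate-space} models describe a time series $\{Y_t\}_{t\in\mathbb{N}}$ as noisy measurements of a hidden Markov chain $\{X_t\}_{t\in\mathbb{N}}$. A basic task is to reconstruct the hidden states while the measurements arrive.

To be specific, fix observations $\{y_t\}_{t\in\mathbb{N}}$. For $s\le t$, the \emph{marginal smoothing distribution} $\phi_{s|t}$ is the law of $X_s$ given $Y_0=y_0,\ldots,Y_t=y_t$, and $\phi_t:=\phi_{t|t}$ is the \emph{filter}. Write $\nu f$ for the integral of a function $f$ under a measure $\nu$. Given real-valued measurable functions $\{h_s\}_{s\in\mathbb{N}}$, online marginal smoothing asks for approximations of
\begin{equation}\label{eq:target}
(\phi_{0|t}h_0,\ \phi_{1|t}h_1,\ \ldots,\ \phi_{t|t}h_t),\qquad t\in\mathbb{N},
\end{equation}
at a cost per time step that does not grow with $t$.

The \emph{adaptive-lag smoother} of Alenl\"ov and Olsson \cite{AO} keeps one particle estimator for each component of \eqref{eq:target} and freezes it when a sample variance drops below a tolerance $\varepsilon$. Their central estimate \cite[Theorem~4]{AO} says that the many-particle limit of this variance decays geometrically in $t-s$. They go on to identify the limit of the frozen estimator \cite[Theorem~5]{AO} and to bound the limiting number of active estimators uniformly in time \cite[Theorem~6]{AO}. This paper proves all three results directly from the definition of the algorithm.

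\subsection{Previous work}

The algorithm combines the truncation idea of fixed-lag smoothing, analysed in \cite{OCDM}, with the particle-based, rapid incremental smoother (PaRIS) of Olsson and Westerborn \cite{OW}. The PaRIS is itself a randomised version of the forward smoother of \cite{DDS}.

The proofs in \cite{AO} import three results: a Hoeffding-type inequality for the PaRIS \cite[Theorem~1]{OW}, a separate limit theorem for its squared statistics \cite[Lemma~13]{OW}, and a forgetting estimate \cite[Lemma~10]{DGMO}. The limiting variance is obtained as a sum of ratios of products of unnormalised kernels, and these products are then bounded from above and below. The memory bound is treated in three cases.

Later, Gloaguen, Le Corff and Olsson \cite{GLO} extended the theory of the PaRIS to models with intractable densities. Dau and Chopin \cite{DC} proved concentration and non-asymptotic stability for a large class of backward smoothers. These results concern the smoothing estimates rather than the stopping rule, and we know of no other proof of the theorems of \cite{AO}.

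\subsection{Our contribution}

The simplification comes from two observations. First, the second moment of an average of i.i.d.\ variables is determined by their first two moments. The moments of order zero, one and two of the PaRIS statistics therefore form a closed system. A single induction, using only the variance of a sample mean and bounded convergence, then proves at once the consistency of the filter, that of the smoother, and the convergence of the squared statistics (Lemma~\ref{lem:moments}). This replaces both results imported from \cite{OW}. Second, every term of the limiting criterion is a variance averaged under a \emph{probability} measure. It is thus bounded by a squared oscillation, and no unnormalised kernel has to be estimated.

The tools are known. Induction over particle generations is the usual route to laws of large numbers for particle filters (see, e.g., \cite{DM}), and the conditional independence and second-moment calculation for the PaRIS go back to \cite{OW}. The minorisation of the backward kernels is standard \cite{DDS,DGMO}. For the memory bound we use an inequality of Hopf \cite{Hopf}, whose proof we include.

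Two statements of \cite{AO} need an amendment. Theorem~5 there can be false when the limiting criterion equals $\varepsilon$ exactly. We prove it whenever there is no such tie, describe what happens at a tie, and give a counterexample. The bound in Theorem~6 is negative for large $\varepsilon$ and must be replaced by its positive part. Theorem~4 is recovered as stated.

\subsection{Outline}

Sections~\ref{sec:prel} and~\ref{sec:alg} define the model and the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

For a bounded measurable function $f$, let $\|f\|_\infty:=\sup|f|$ and $\osc(f):=\sup f-\inf f$. Since $f$ stays within $\osc(f)/2$ of a constant, its variance under any probability measure $\nu$ satisfies
\begin{equation}\label{eq:var}
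\V_\nu(f):=\nu(f^2)-(\nu f)^2\le\tfrac14\osc^2(f).
\end{equation}

The hidden chain lives on a measurable space $(\mathsf{X},\mathcal{X})$. It has initial distribution $\chi$ and transition density $q$ with respect to a $\sigma$-finite measure $\mu$. Let $g_t(x)$ be the likelihood of $y_t$ given $X_t=x$. The distributions $\phi_{s|t}$ are the marginals of the probability measure
\begin{equation}\label{eq:joint}
\phi_{0:t|t}(\rmd x_{0:t})\propto\chi(\rmd x_0)\,g_0(x_0)\prod_{\ell=1}^t q(x_{\ell-1},x_\ell)\,g_\ell(x_\ell)\,\mu(\rmd x_\ell).
\end{equation}
Define the predictive density and the \emph{backward kernel} by
\[
p_t(x):=\int q(x',x)\,\phi_t(\rmd x'),\qquad
\B_t(x,\rmd x'):=\frac{q(x',x)\,\phi_t(\rmd x')}{p_t(x)}.
\]
Inserting $q(x',x)\phi_t(\rmd x')=p_t(x)\B_t(x,\rmd x')$ into \eqref{eq:joint} gives, by induction on $t$, the classical backward decomposition $\phi_{0:t|t}(\rmd x_{0:t})=\phi_t(\rmd x_t)\prod_{\ell<t}\B_\ell(x_{\ell+1},\rmd x_\ell)$; see \cite{CMR}. In particular,
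\begin{equation}\label{eq:bayes}
\phi_{t+1}f=\frac{\mu(fg_{t+1}p_t)}{\mu(g_{t+1}p_t)},\qquad
\phi_{\ell|t}=\phi_{\ell+1|t}\B_\ell\quad(\ell<t).
\end{equation}
Hence $\phi_{s|t}h_s=\phi_tT_{s|t}$, where
\begin{equation}\label{eq:T}
T_{s|s}:=h_s,\qquad T_{s|t+1}:=\B_tT_{s|t}\quad(t\ge s).
\end{equation}

\section{Particle-based online marginal smoothing}\label{sec:alg}

\subsection{Particle filters}

The bootstrap filter \cite{GSS} maintains particles $\xi_t^1,\ldots,\xi_t^N$ with normalised weights $w_t^i:=g_t(\xi_t^i)/\sum_jg_t(\xi_t^j)$. The initial particles are i.i.d.\ with law $\chi$. Given everything generated up to time $t$, resampling and mutation produce particles $\xi_{t+1}^i$ that are i.i.d.\ with $\mu$-density $\sum_jw_t^jq(\xi_t^j,\cdot)$.

\subsection{The adaptive-lag smoother}

Fix an integer $\K\ge1$. For each new particle $\xi_{t+1}^i$, the smoother draws $\K$ indices $J_{t+1}^{(i,1)},\ldots,J_{t+1}^{(i,\K)}$, each taking the value $\ell$ with probability proportional to $w_t^\ell q(\xi_t^\ell,\xi_{t+1}^i)$. All these draws are independent given the past and the new particles. The recursion \eqref{eq:T} is imitated by the statistics
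\begin{equation}\label{eq:tau}
\tau_{s|s}^i:=h_s(\xi_s^i),\qquad
\tau_{s|t+1}^i:=\frac1{\K}\sum_{j=1}^{\K}\tau_{s|t}^{J_{t+1}^{(i,j)}}\quad(t\ge s).
\end{equation}
Their weighted mean and variance are
\[
\phi_{s|t}^Nh_s:=\sum_{i=1}^Nw_t^i\tau_{s|t}^i,\qquad
\sigma_{s|t}^{2,N}:=\sum_{i=1}^Nw_t^i(\tau_{s|t}^i)^2-(\phi_{s|t}^Nh_s)^2.
\]
For a tolerance $\varepsilon>0$, the estimate of $\phi_{s|t}h_s$ is
\[
\phi_{s|t}^{N,\varepsilon}h_s:=\phi_{s|s_\varepsilon^N(t)}^Nh_s,\qquad\text{where}\quad
s_\varepsilon^N(t):=\min\{u\ge s:\sigma_{s|u}^{2,N}<\varepsilon\}\wedge t
\]
and $\min\emptyset=\infty$. Stopping affects neither the particles nor the indices, so in the analysis we let \eqref{eq:tau} run forever.

\section{Theory}\label{sec:theory}

\subsection{Convergence of the sample variance criterion}

We work under two assumptions.

\begin{assumption}\label{ass:bnd}
Each $g_t$ is positive and bounded, and $\sup_t\osc(h_t)\le|h|_\infty$ for a constant $|h|_\infty\in(0,\infty)$.
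\end{assumption}

\begin{assumption}\label{ass:mix}
The density $q$ takes values in $[\underline\varepsilon,\bar\varepsilon]$, where $0<\underline\varepsilon<\bar\varepsilon<\infty$.
\end{assumption}

Put $\varrho:=1-\underline\varepsilon/\bar\varepsilon\in(0,1)$. These assumptions are weaker than those of the theorems in \cite{AO}, which also bound $g_t$ above and away from zero uniformly in $t$.

An average of $\K$ i.i.d.\ variables with first two moments $m_1$ and $m_2$ has second moment $\K^{-1}m_2+(1-\K^{-1})m_1^2$. This suggests the following companion to \eqref{eq:T}:
\begin{equation}\label{eq:S}
S_{s|s}:=h_s^2,\qquad
S_{s|t+1}:=\K^{-1}\B_tS_{s|t}+(1-\K^{-1})(\B_tT_{s|t})^2\quad(t\ge s).
\end{equation}
The next lemma says that $T_{s|t}(x)$ and $S_{s|t}(x)$ are the limiting moments of the statistic carried by a particle at $x$.

\begin{lemma}\label{lem:moments}
Let Assumptions~\ref{ass:bnd} and~\ref{ass:mix} hold. For all $s\le t$, $\K\ge1$ and bounded measurable $f$, as $N\to\infty$,
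\[
\sum_{i=1}^Nw_t^if(\xi_t^i)\,\big(1,\ \tau_{s|t}^i,\ (\tau_{s|t}^i)^2\big)
\convp\big(\phi_tf,\ \phi_t(fT_{s|t}),\ \phi_t(fS_{s|t})\big).
\]
\end{lemma}

Let $D_{s|\ell}(x)$ denote the variance of $T_{s|\ell}$ under $\B_\ell(x,\cdot)$, and define
\begin{equation}\label{eq:limit}
\sigma_{s|t}^{2,\infty}:=\V_{\phi_t}(T_{s|t})+\sum_{\ell=s}^{t-1}\K^{\ell-t}\,\phi_{\ell+1|t}D_{s|\ell}.
\end{equation}
This is the limiting criterion of \cite{AO}. There the expectation in the sum is written as the ratio
\[
\frac{\phi_\ell\mathbf{L}_\ell\{D_{s|\ell}\,\mathbf{L}_{\ell+1}\cdots\mathbf{L}_{t-1}1\}}{\phi_\ell\mathbf{L}_\ell\cdots\mathbf{L}_{t-1}1},
\qquad\mathbf{L}_\ell(x,\rmd x'):=q(x,x')\,g_{\ell+1}(x')\,\mu(\rmd x'),
\]
which equals $\phi_{\ell+1|t}D_{s|\ell}$ by \eqref{eq:joint}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bnd} and~\ref{ass:mix} hold, let $s\le t$ and $\K\ge1$, and put $n:=t-s$. Then $\sigma_{s|t}^{2,N}\convp\sigma_{s|t}^{2,\infty}$ as $N\to\infty$, and
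\begin{equation}\label{eq:bound}
\sigma_{s|t}^{2,\infty}\le\frac14\sum_{k=0}^n\K^{k-n}\osc^2(T_{s|s+k})
\le\frac{|h|_\infty^2}{4}\sum_{k=0}^n\K^{k-n}\varrho^{2k}.
\end{equation}
Consequently,
\begin{equation}\label{eq:AO}
\sigma_{s|t}^{2,\infty}\le|h|_\infty^2
\begin{cases}
c_1\varrho^{2n}+c_2\K^{-n}&\text{if }\K\varrho^2\ne1,\\
\varrho^{2n}+c_3n\K^{-n}&\text{if }\K\varrho^2=1,
\end{cases}
\end{equation}
for any $c_3\ge1/4$, with $c_2:=c_3/(1-\K\varrho^2)$ and $c_1:=1-c_2$ in the first case.
\end{theorem}

The choice $c_3=4/(1-\varrho)$ gives \cite[Theorem~4]{AO} with its original constants.

\subsection{Convergence of the estimator}

Define the limiting stopping time and the set of \emph{ties} that precede it:
\[
s_\varepsilon(t):=\min\{u\ge s:\sigma_{s|u}^{2,\infty}<\varepsilon\}\wedge t,\qquad
\mathsf{U}:=\{u:\ s\le u<s_\varepsilon(t),\ \sigma_{s|u}^{2,\infty}=\varepsilon\}.
\]
For given $s$ and $t$, the set $\mathsf{U}$ is empty for all but at most $t-s$ values of $\varepsilon$.

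\begin{theorem}\label{thm:estimator}
Let Assumptions~\ref{ass:bnd} and~\ref{ass:mix} hold, let $s\le t$, $\K\ge1$ and $\varepsilon>0$, and let $h_s$ be any bounded measurable function. Then, as $N\to\infty$,
\[
\min_{u\in\mathsf{U}\cup\{s_\varepsilon(t)\}}\big|\phi_{s|t}^{N,\varepsilon}h_s-\phi_{s|u}h_s\big|\convp0.
\]
In particular, if $\mathsf{U}$ is empty, then $\phi_{s|t}^{N,\varepsilon}h_s\convp\phi_{s|s_\varepsilon(t)}h_s$.
\end{theorem}

The last limit is \cite[Theorem~5]{AO}, where the condition on $\mathsf{U}$ is omitted. Section~\ref{sec:example} shows that it cannot be omitted. The same difficulty with thresholds is known for adaptive resampling \cite{DDJ}.

\subsection{Bound on asymptotic memory requirement}

The limiting number of active estimators at time $t$ is
\[
\mathfrak{A}_t:=\#\{s\le t:\ \sigma_{s|u}^{2,\infty}\ge\varepsilon\text{ for all }u\in\{s,\ldots,t\}\}.
\]
When $\K\varrho^2=1$, the proof of \cite[Theorem~6]{AO} replaces the factor $1+c_3n$ arising from \eqref{eq:AO} by $1+c_3$, which is not valid for $n>1$. The following improvement of the rate $\varrho$ closes this gap and also removes the distinction between cases. It is a special case of Hopf's oscillation inequality \cite{Hopf}; see also \cite{EN,CF}.

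\begin{lemma}[Hopf]\label{lem:hopf}
Under Assumption~\ref{ass:mix}, $\osc(\B_tf)\le\frac{\varrho}{2-\varrho}\osc(f)$ for all $t$ and all bounded measurable $f$.
\end{lemma}

\begin{theorem}\label{thm:memory}
Let Assumptions~\ref{ass:bnd} and~\ref{ass:mix} hold, let $\K\ge2$, and put
\[
\lambda:=\varrho^2\vee\K^{-1},\qquad d(\varrho,\K):=\frac{1}{4\lambda\{1-(2-\varrho)^{-2}\}}.
\]
Then, for all $t$ and all $\varepsilon>0$,
\[
\mathfrak{A}_t\le0\vee\frac{\log\big(\varepsilon/\{|h|_\infty^2d(\varrho,\K)\}\big)}{\log\lambda}.
\]
\end{theorem}

This is the bound of \cite[Theorem~6]{AO} whenever the fraction is nonnegative. Otherwise no estimator is active.

\section{A two-state example}\label{sec:example}

Let $\mathsf{X}=\{0,1\}$. The chain starts at $0$ and changes state with probability $1/4$ at each step. In state $x$ it emits one of three symbols, with probabilities $1/2$, $(1+x)/6$ and $(2-x)/6$. Choose observations such that $g_0\equiv g_1\equiv1/2$ and $g_2(x)=(1+x)/6$, and let every $h_s$ be the identity. All assumptions of \cite{AO} hold. Take $s=1$, $t=2$ and $\varepsilon=3/16$.

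The filter $\phi_1$ is Bernoulli$(1/4)$, so $\sigma_{1|1}^{2,\infty}=\varepsilon$ and $s_\varepsilon(2)=2$. The limit asserted in \cite[Theorem~5]{AO} is therefore
\[
\phi_{1|2}h_1=\frac{\frac14\cdot\frac74}{\frac14\cdot\frac74+\frac34\cdot\frac54}=\frac7{22}.
\]
The particles at time $1$ are i.i.d.\ Bernoulli$(1/4)$ with equal weights. If $\hat p$ is their mean, then $\sigma_{1|1}^{2,N}=\hat p(1-\hat p)$. On the event $\{\hat p<1/4\}$ the algorithm stops at time $1$ and returns $\hat p<1/4<7/22$. By the central limit theorem, the probability of this event tends to $1/2$. Hence the estimator does not converge in probability to $7/22$.

\section{Conclusion}\label{sec:conc}

The asymptotic theory of the adaptive-lag smoother reduces to the two moment recursions \eqref{eq:T} and \eqref{eq:S} and the contraction of the backward kernels. As in \cite{AO}, the decay and memory bounds concern the limit $N\to\infty$ and require strong mixing. The argument does not give the exponential concentration proved in \cite{OW}, which the three theorems do not need.

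\begin{thebibliography}{99}

\bibitem{AO} J.~Alenl\"ov and J.~Olsson. Particle-based adaptive-lag online marginal smoothing in general state-space models. \emph{IEEE Trans. Signal Process.}, 67(21), 2019. Results are numbered as in arXiv:1812.10939.

\bibitem{CMR} O.~Capp\'e, E.~Moulines, and T.~Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.

\bibitem{CF} S.~N. Cohen and E.~Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

\bibitem{DC} H.-D. Dau and N.~Chopin. On backward smoothing algorithms. \emph{Ann. Statist.}, 51(5), 2023. arXiv:2207.00976.

\bibitem{DDJ} P.~Del Moral, A.~Doucet, and A.~Jasra. On adaptive resampling strategies for sequential Monte Carlo methods. \emph{Bernoulli}, 18(1):252--278, 2012.

\bibitem{DDS} P.~Del Moral, A.~Doucet, and S.~S. Singh. Forward smoothing using sequential Monte Carlo. arXiv:1012.5390.

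\bibitem{DGMO} R.~Douc, A.~Garivier, E.~Moulines, and J.~Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. \emph{Ann. Appl. Probab.}, 21(6):2109--2145, 2011.

\bibitem{DM} R.~Douc and E.~Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. \emph{Ann. Statist.}, 36(5):2344--2376, 2008.

\bibitem{EN} S.~P. Eveson and R.~D. Nussbaum. An elementary proof of the Birkhoff--Hopf theorem. \emph{Math. Proc. Cambridge Philos. Soc.}, 117:31--55, 1995.

\bibitem{GLO} P.~Gloaguen, S.~Le Corff, and J.~Olsson. A pseudo-marginal sequential Monte Carlo online smoothing algorithm. \emph{Bernoulli}, 28(4), 2022. arXiv:1908.07254.

\bibitem{GSS} N.~J. Gordon, D.~J. Salmond, and A.~F.~M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proc. F}, 140(2):107--113, 1993.

\bibitem{Hopf} E.~Hopf. An inequality for positive linear integral operators. \emph{J. Math. Mech.}, 12:683--692, 1963.

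\bibitem{OCDM} J.~Olsson, O.~Capp\'e, R.~Douc, and E.~Moulines. Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models. \emph{Bernoulli}, 14(1):155--179, 2008.

\bibitem{OW} J.~Olsson and J.~Westerborn. Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. \emph{Bernoulli}, 23(3):1951--1996, 2017.

\end{thebibliography}

\appendix[Proofs of theorems]

In the first two proofs $s$ is fixed, and we drop it from the subscripts of $\tau$, $T$, $S$ and $D$. Coordinates in $\mathbb{R}^3$ are numbered $0,1,2$.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Set $\tau_t^i=T_t=S_t=0$ for $t<s$, and write
\[
\zeta_t^i:=\big(1,\tau_t^i,(\tau_t^i)^2\big),\qquad M_t:=(1,T_t,S_t).
\]
By \eqref{eq:tau}, $|\tau_t^i|\le\|h_s\|_\infty$. We prove by induction on $t\ge0$ that
\begin{equation}\label{eq:IH}
\sum_iw_t^if(\xi_t^i)\,\zeta_t^i\convp\phi_t(fM_t)\quad\text{for every bounded measurable }f.
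\end{equation}
For $t\le s$ we have $\zeta_t^i=M_t(\xi_t^i)$, so at these times it suffices to prove coordinate $0$ of \eqref{eq:IH} for every $f$. For $t=0$ this is the law of large numbers, applied to the numerator and denominator of $\sum_i(fg_0)(\xi_0^i)/\sum_ig_0(\xi_0^i)$.

Assume \eqref{eq:IH} at time $t$. The recursions \eqref{eq:T}, \eqref{eq:tau} and \eqref{eq:S} hold at this step unless $t+1=s$. In that case read only coordinate $0$ below, which does not involve them. Put
\[
a^N(x):=\sum_jw_t^j\,q(\xi_t^j,x)\,\zeta_t^j,\qquad
\Psi(a_0,a_1,a_2):=\Big(a_0,\ a_1,\ \K^{-1}a_2+(1-\K^{-1})\frac{a_1^2}{a_0}\Big).
\]
Condition on the $\sigma$-field $\mathcal{F}_t$ generated by the algorithm up to time $t$. The pairs $(\xi_{t+1}^i,\zeta_{t+1}^i)$ are then i.i.d., and $\xi_{t+1}^i$ has density $a_0^N$. Given also $\xi_{t+1}^i=x$, the statistic $\tau_{t+1}^i$ is an average of $\K$ i.i.d.\ variables with first two moments $a_1^N(x)/a_0^N(x)$ and $a_2^N(x)/a_0^N(x)$. Thus
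\begin{equation}\label{eq:cond}
a_0^N(x)\,\E[\zeta_{t+1}^i\mid\mathcal{F}_t,\ \xi_{t+1}^i=x]=\Psi(a^N(x)).
\end{equation}
It follows that $\gamma^Nf:=N^{-1}\sum_if(\xi_{t+1}^i)\,\zeta_{t+1}^i$ has conditional mean $\mu(f\Psi(a^N))$. Its terms are bounded and conditionally independent, so its mean square distance from this mean is $O(1/N)$.

For each $x$, apply \eqref{eq:IH} to the function $q(\cdot,x)$. This gives $a^N(x)\convp a(x):=p_t(x)\,\B_tM_t(x)$. Since $a_0(x)=p_t(x)>0$, the map $\Psi$ is continuous at $a(x)$, and by \eqref{eq:T} and \eqref{eq:S},
\[
\Psi(a^N(x))\convp\Psi(a(x))=p_t(x)\,M_{t+1}(x).
\]
The left side is bounded by a constant independent of $N$ and $x$, by \eqref{eq:cond} and $a_0^N\le\bar\varepsilon$. Moreover, $\mu(\mathsf{X})\le1/\underline\varepsilon$, because $q(x,\cdot)$ is a probability density. Fubini's theorem and bounded convergence therefore give
\[
\E\big|\gamma^Nf-\mu(fp_tM_{t+1})\big|
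\le O(N^{-1/2})+\|f\|_\infty\int\E\big|\Psi(a^N(x))-\Psi(a(x))\big|\,\mu(\rmd x)\longrightarrow0.
\]
The sum in \eqref{eq:IH} at time $t+1$ is $\gamma^N(fg_{t+1})$ divided by coordinate $0$ of $\gamma^Ng_{t+1}$. It thus converges in probability to $\mu(fg_{t+1}p_tM_{t+1})/\mu(g_{t+1}p_t)$, which is $\phi_{t+1}(fM_{t+1})$ by \eqref{eq:bayes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R_\ell:=S_\ell-T_\ell^2$. Lemma~\ref{lem:moments} with $f\equiv1$ gives
\[
\sigma_{s|t}^{2,N}\convp\phi_tS_t-(\phi_tT_t)^2=\V_{\phi_t}(T_t)+\phi_tR_t.
\]
By \eqref{eq:T} and \eqref{eq:S}, $R_s=0$ and $R_{\ell+1}=\K^{-1}(\B_\ell R_\ell+D_\ell)$. Hence, by \eqref{eq:bayes},
\[
\phi_{\ell+1|t}R_{\ell+1}=\K^{-1}\big(\phi_{\ell|t}R_\ell+\phi_{\ell+1|t}D_\ell\big),\qquad s\le\ell<t.
\]
Iterating shows that $\phi_tR_t$ is the sum in \eqref{eq:limit}, which proves the convergence.

By \eqref{eq:var}, $\V_{\phi_t}(T_t)\le\osc^2(T_t)/4$ and $D_\ell\le\osc^2(T_\ell)/4$. Since $\phi_{\ell+1|t}$ is a probability measure, this is the first inequality in \eqref{eq:bound}. Next, $q(x',x)/p_t(x)\ge1-\varrho$, so $\B_t(x,\cdot)$ is the sum of $(1-\varrho)\phi_t$, which does not depend on $x$, and a nonnegative measure of mass $\varrho$. Thus $\osc(\B_tf)\le\varrho\osc(f)$ for all $t$ and bounded measurable $f$, and the second inequality follows from \eqref{eq:T}.

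Finally, for $c_3\ge1/4$ the right side of \eqref{eq:bound} is at most $|h|_\infty^2\{\varrho^{2n}+c_3\K^{-n}\sum_{k=0}^{n-1}(\K\varrho^2)^k\}$. Summing the geometric series gives \eqref{eq:AO}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
By Theorem~\ref{thm:main}, with probability tending to one, $\sigma_{s|u}^{2,N}$ lies on the same side of $\varepsilon$ as $\sigma_{s|u}^{2,\infty}$ for every $u\in\{s,\ldots,t\}$ with $\sigma_{s|u}^{2,\infty}\ne\varepsilon$. On this event $s_\varepsilon^N(t)\in\mathsf{U}\cup\{s_\varepsilon(t)\}$, so the minimum in the theorem is at most $\max_{s\le u\le t}|\phi_{s|u}^Nh_s-\phi_{s|u}h_s|$. This tends to zero in probability by Lemma~\ref{lem:moments} with $f\equiv1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hopf}]
Let $r:=1-\varrho$ and $\theta:=(1-r)/(1+r)=\varrho/(2-\varrho)$. By shifting and scaling $f$, it suffices to show that $\alpha-\beta\le\theta$ when $0\le f\le1$, $\alpha=\B_tf(x)$ and $\beta=\B_tf(x')$. Integrate the inequality
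\[
q(z,x')\,q(z',x)\ge r^2q(z,x)\,q(z',x')
\]
against $f(z)\{1-f(z')\}\phi_t(\rmd z)\phi_t(\rmd z')$ and divide by $p_t(x)p_t(x')$. This gives $v\ge ru$, where $u:=\sqrt{\alpha(1-\beta)}$ and $v:=\sqrt{\beta(1-\alpha)}$. Equivalently, $u-v\le\theta(u+v)$. The arithmetic--geometric mean inequality gives $u+v\le1$, so
\[
\alpha-\beta=u^2-v^2\le\theta(u+v)^2\le\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
By Lemma~\ref{lem:hopf}, $\osc^2(T_{s|s+k})\le|h|_\infty^2\lambda^k(2-\varrho)^{-2k}$. Since also $\K^{-1}\le\lambda$, the first inequality in \eqref{eq:bound} yields
\[
\sigma_{s|t}^{2,\infty}\le\frac{|h|_\infty^2}{4}\,\lambda^{t-s}\sum_{k=0}^\infty(2-\varrho)^{-2k}
=|h|_\infty^2\,d(\varrho,\K)\,\lambda^{t-s+1}.
\]
As $\lambda<1$, every $s$ counted by $\mathfrak{A}_t$ satisfies $1\le t-s+1\le L$, where $L$ is the fraction in the asserted bound. There are at most $0\vee L$ such $s$.
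\end{proof}

\begin{remark}
The convergence $\sigma_{s|t}^{2,N}\convp\sigma_{s|t}^{2,\infty}$ is stated in \cite[Lemma~3]{AO} without strong mixing. The theorems do not need this, but it follows under Assumption~\ref{ass:bnd} by truncation. Set $\B_t(x,\cdot):=\phi_t$ where $p_t(x)\notin(0,\infty)$, and $\Psi(0):=0$. In the proof of Lemma~\ref{lem:moments}, Assumption~\ref{ass:mix} is needed only to obtain $\mu|\Psi(a^N)-\Psi(a)|\convp0$. Both $a^N$ and $a$ lie $\mu$-a.e.\ in the convex cone $\{b:\ b_0\ge0,\ |b_k|\le\|h_s\|_\infty^kb_0,\ k=1,2\}$, on which $\Psi$ is Lipschitz. So it suffices that $\mu|a^N-a|\convp0$.

Take sets $\mathsf{X}_m\uparrow\mathsf{X}$ of finite measure, and let $q_m(x',x):=\{q(x',x)\wedge m\}\mathbf{1}_{\mathsf{X}_m}(x)$ and $r_m(x'):=1-\int q_m(x',x)\,\mu(\rmd x)$. If $q_m$ replaces $q$ in $a^N$ and in $a(x)=\phi_t(q(\cdot,x)M_t)$, then $\mu|a^N-a|\convp0$ by bounded convergence, as before. The replacement changes this integral by at most a constant times $\sum_jw_t^jr_m(\xi_t^j)+\phi_tr_m$. By \eqref{eq:IH}, this tends in probability to $2\phi_tr_m$, which vanishes as $m\to\infty$.
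\end{remark}

\end{document}
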